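# Critical sample sizes for the discrimination of extreme undersmoothing in spline smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A performance criterion discriminates extreme undersmoothing if it rates the interpolating spline worse than the best smoothing spline by a given factor $D>1$. We ask how many observations this requires as the standard deviation $\sigma$ of the normal errors tends to 0. We consider splines of degree $2m-1\ge3$ and a smooth function whose $m$th derivative is nonzero at one or both endpoints. For equally spaced points, the prediction error and the Sobolev error each have a sharp critical sample size, which we find explicitly. Both sizes are of order $\sigma^{-2/(2m+1)}$, and their ratio depends only on $m$ and $D$. The Sobolev error, which was proposed as a remedy for poor discrimination, needs fewer observations when $D$ is large but more when $D$ is close to 1. The approximation of it used in earlier simulations needs fewer for every $D$. For uniform random points, the Sobolev error is better by a power of $\sigma$. The equality of orders and the reversal near $D=1$ extend to multivariate splines on smooth bounded domains, given quasi-uniform points and an analogous condition at the boundary.

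## 1. Introduction

Suppose that a smooth function $f$ on $[0,1]$ is to be estimated from

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where $x_1<\dots<x_n$ and the errors are i.i.d. $N(0,\sigma^2)$. Write

$$\|u\|_n^2=n^{-1}\sum_i u(x_i)^2,\qquad \|u\|_0^2=\int u^2,\qquad |u|_m^2=\int (u^{(m)})^2 .$$

The smoothing spline $f_\lambda$ minimizes $n^{-1}\sum_i(y_i-u(x_i))^2+\lambda|u|_m^2$ over $W^{m,2}[0,1]$. As $\lambda\to0^+$, it tends to the natural spline interpolating the data. Two criteria for assessing $f_\lambda$ are the prediction error and the Sobolev error,

$$T(\lambda)=\|f_\lambda-f\|_n^2,\qquad W(\lambda)=\|f_\lambda-f\|_0^2+|f_\lambda-f|_m^2 .$$

Lukas (2014) observed that $T$ can rate the very rough interpolating spline almost as highly as the best spline. This happens for small $n$, small $\sigma$ or high curvature. He proposed using $W$ instead, a criterion also used by Lukas et al. (2012) to study parameter selection. In his simulations, the failure of a criterion $X$ is measured by

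$$P_X=\Pr\Big(X(0^+)\le D\inf_{\lambda>0}X(\lambda)\Big),$$

for a fixed $D>1$. There $W$ is computed through the approximation

$$\overline W(\lambda)=\|f_\lambda-f_{\rm int}\|_0^2+|f_\lambda-f_{\rm int}|_m^2,$$

where $f_{\rm int}$ is the natural spline interpolating the values $f(x_i)$.

The simulated probabilities stay near 1 up to some sample size and then fall to 0. It is natural to ask where the fall occurs, and how many observations are saved by changing the criterion. The theorems of Lukas (2014) keep either $n$ or $\sigma$ fixed, so they describe the two tails of these curves. To locate the fall, we let $\sigma\to0$ and $n\to\infty$ together. We call $N_X=N_X(\sigma)$ a *critical sample size* if, in this limit,

$$P_X\to1\ \text{ when }\limsup n/N_X<1,\qquad P_X\to0\ \text{ when }\liminf n/N_X>1 .$$

The ratio $N_T/N_W$ is then a relative efficiency of the two criteria.

Several earlier results bear on the question. Rice and Rosenblatt (1983) showed that the bias of a cubic smoothing spline is dominated by the boundary unless $f$ satisfies the natural boundary conditions. Cui et al. (2021) derived exponents for the crossover from noiseless to noisy behavior in kernel ridge regression with Gaussian features. Together, these suggest the order $\sigma^{-2/(2m+1)}$ for $N_T$. Peng and Yang (2026) give rates for interpolation with vanishing noise under an adversarial loss. Yang (2025) and Karhadkar et al. (2026) give lower bounds for interpolants at a fixed noise level. Rates cannot settle our question, because $N_T$ and $N_W$ turn out to have the same order. We need the exact bias and variance when the bandwidth is comparable to the spacing of the points. In that regime, De Nicolao et al. (2000) used spectral factorization to find the degrees of freedom of a cubic spline. We use the same tool for the bias.

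Our results assume that $m\ge2$, $f\in C^{m+1}$ and $f^{(m)}$ is nonzero at one or both endpoints. Sections 2 and 3 treat equally spaced points. We find $N_T$, $N_W$ and $N_{\overline W}$, which depend on $f$ only through $f^{(m)}(0)^2+f^{(m)}(1)^2$. We prove that $\overline W$ is always more efficient than $T$, whereas the efficiency of $W$ tends to 0 as $D\downarrow1$. Section 4 gives numerical values for cubic splines. Section 5 shows that for uniform random points $W$ improves on $T$ by a power of $\sigma$. Section 6 considers multivariate smoothing.

## 2. The prediction error and its critical sample size

### 2.1. Assumptions and limiting functions

**Assumption A1.** The errors are i.i.d. $N(0,\sigma^2)$ and independent of the design points.

**Assumption A2.** We have $m\ge2$, $f\in C^{m+1}[0,1]$ and $\beta:=f^{(m)}(0)^2+f^{(m)}(1)^2>0$.

**Assumption A3.** The design points are $x_i=(i-1)h$, where $h=1/(n-1)$.

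The univariate examples of Lukas (2014) satisfy all three assumptions. The function $f$ is fixed throughout, and $a\asymp b$ means that $a/b$ lies between two positive constants.

For $0<\theta\le\pi$, let

$$s(\theta)=4\sin^2(\theta/2),\qquad k(\theta)=\Big(\sum_{j\in\mathbb Z}(\theta+2\pi j)^{-2m}\Big)^{-1},\qquad r=s^m/k,$$

and write $\langle g\rangle=\pi^{-1}\int_0^\pi g(\theta)\,d\theta$. The bias in every criterion will be expressed through the function

$$L(\mu)=\frac{m-1}{2}+\Big\langle\frac{\log(r+\mu s^m)}{s}\Big\rangle=L(0)+\Big\langle\frac{\log(1+\mu k)}{s}\Big\rangle,\qquad\mu\ge0. \tag{1}$$

Each criterion $X$ has a variance function $V_X$ and a squared bias function $B_X$. For the prediction error they are

$$V_T(\mu)=\langle(1+\mu k)^{-2}\rangle,\qquad B_T(\mu)=\mu^2L'(\mu). \tag{2}$$

From any such pair we define

$$\rho_X(D)=\sup_{\mu>0}\frac{V_X(0)-DV_X(\mu)}{DB_X(\mu)-B_X(0)},\qquad N_X=\Big(\frac{\beta}{\rho_X(D)\,\sigma^2}\Big)^{1/(2m+1)}. \tag{3}$$

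Finally, put $\lambda_n=h^{2m-1}/n$ and $\rho_n=\beta h\lambda_n/\sigma^2$, so that $\rho_n\sim\beta/(\sigma^2n^{2m+1})$.

### 2.2. Asymptotic analysis for small error variance

**Theorem 1.** *Suppose that A1–A3 hold. As $n\to\infty$, with $\sigma>0$ depending arbitrarily on $n$,*

$$T(\lambda_n\mu)=\sigma^2\big(V_T(\mu)+\rho_nB_T(\mu)\big)(1+o_p(1)),$$

*uniformly for $\mu$ in bounded subsets of $[0,\infty)$. For every $D>1$, we have $0<\rho_T(D)<\infty$, and $N_T$ in (3) is a critical sample size for $T$.*

**Proof.** See the Appendix.

For cubic splines, $N_T$ is proportional to $(f''(0)^2+f''(1)^2)^{1/5}\sigma^{-2/5}$. Thus high curvature does delay discrimination, but to first order only the curvature at the endpoints matters.

This suggests leaving the ends out of the assessment. For $0<\eta<1/2$, let $T_\eta$ be defined like $T$, with the sum restricted to $x_i\in[\eta,1-\eta]$. The spline is still fitted to all the data.

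**Theorem 2.** *Suppose that A1–A3 hold and $f\in C^{2m}[0,1]$. For fixed $\eta$ and $D>1$, we have $P_{T_\eta}\to0$ if $\sigma\to0$ and $n\sigma^{1/(2m)}\to\infty$.*

**Proof.** See the Appendix.

## 3. The Sobolev error and its relative efficiency

### 3.1. Critical sample sizes

Natural splines are orthogonal, in the seminorm $|\cdot|_m$, to functions that vanish at the design points. Hence

$$|f_\lambda-f|_m^2=|f_\lambda-f_{\rm int}|_m^2+|f-f_{\rm int}|_m^2. \tag{4}$$

The approximation $\overline W$ omits the last term. We will see that this term is asymptotic to $\beta L(0)/n$, where $L(0)>0$. Although it tends to 0, near the critical sample size it has the same order as the term that is kept. Define

$$V_W(\mu)=V_{\overline W}(\mu)=\langle k(1+\mu k)^{-2}\rangle,\qquad B_W(\mu)=L(\mu)-\mu L'(\mu),\qquad B_{\overline W}=B_W-L(0). \tag{5}$$

**Theorem 3.** *Suppose that A1–A3 hold, and let $X$ be $W$ or $\overline W$. As $n\to\infty$, with $\sigma>0$ depending arbitrarily on $n$,*

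$$X(\lambda_n\mu)=\sigma^2\lambda_n^{-1}\big(V_X(\mu)+\rho_nB_X(\mu)\big)(1+o_p(1)),$$

*uniformly for $\mu$ in bounded subsets of $[0,\infty)$. For every $D>1$, we have $0<\rho_X(D)<\infty$, and $N_X$ in (3) is a critical sample size for $X$.*

**Proof.** See the Appendix.

So, for equally spaced points, including the $m$th derivative in the criterion does not change the order of the sample size needed. By Theorem 2, trimming does change it. For cubic splines, $f\in C^4$ and $\sigma^{-1/4}\ll n\ll\sigma^{-2/5}$, the trimmed prediction error succeeds and the Sobolev error fails, each with probability tending to 1.

### 3.2. Comparison with the prediction error

The relative efficiencies

$$\mathcal E(D)=\frac{N_T}{N_W}=\Big(\frac{\rho_W}{\rho_T}\Big)^{1/(2m+1)},\qquad \overline{\mathcal E}(D)=\frac{N_T}{N_{\overline W}}=\Big(\frac{\rho_{\overline W}}{\rho_T}\Big)^{1/(2m+1)}$$

do not depend on $f$ or $\sigma$. A value above 1 means that the criterion needs fewer observations than $T$.

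**Theorem 4.** *For each $m\ge2$, the following hold.*

*(a) $\mathcal E(D)\asymp(D-1)^{1/(4m+2)}$ as $D\downarrow1$.*

*(b) $\mathcal E(D)\asymp D^{1-1/(2m+1)^2}$ as $D\to\infty$.*

*(c) $\overline{\mathcal E}(D)>1$ for every $D>1$.*

**Proof.** See the Appendix.

Part (c) confirms, in the small error limit, the ordering seen in the simulations of Lukas (2014). Part (a) shows that this ordering is reversed for the Sobolev error itself when $D$ is close to 1. The cause is the last term of (4). No choice of $\lambda$ reduces it, so it pushes $W(0^+)/\inf W$ towards 1. There is no conflict with Theorem 4 of Lukas (2014), in which $\sigma$ is fixed and $n/N_W\to\infty$.

## 4. Numerical values for cubic splines

For $m=2$ we have $r=1-s/6$. Factor $r+\mu s^2$ as $(1+\alpha_1s)(1+\alpha_2s)$ and use

$$\langle\log(1+\alpha s)\rangle=2\log\frac{1+\sqrt{1+4\alpha}}2,\qquad \Big\langle\frac{\log(1+\alpha s)}s\Big\rangle=\frac{\sqrt{1+4\alpha}-1}2 .$$

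With $q_1=(1/3+16\mu)^{1/2}$ and $q_2=(4/3+2q_1)^{1/2}$, this gives

$$L=\frac{q_2-1}2,\qquad V_T=1-(\mu^2\Phi')',\qquad V_W=(\mu\Phi')',\qquad\text{where }\Phi=2\log\frac{1+q_1+q_2}4 .$$

In particular, $L(0)=1/(2\sqrt3)$ and $V_W(0)=36\sqrt3-48$. Numerical maximization in (3) gives the following rounded values, which are not used in any proof.

| $D$ | $\rho_T$ | $\rho_W$ | $\mathcal E(D)$ | $\overline{\mathcal E}(D)$ |
|---|---|---|---|---|
| 1.1 | 325 | 190 | 0.90 | 1.47 |
| 1.25 | 79.6 | 91.9 | 1.03 | 1.59 |
| 1.5 | 19.2 | 50.0 | 1.21 | 1.78 |
| 2 | 2.80 | 25.8 | 1.56 | 2.17 |

Numerically, $\mathcal E$ crosses 1 near $D=1.21$. We have not proved that the crossing is unique.

For $f(x)=\sin(2\pi x)/(x+1/2)$, $\sigma=0.001$ and $D=1.25$, Lukas (2014) reports that discrimination with probability 0.75 takes about 40 observations with $T$ and 26 with $\overline W$. The ratio 1.54 is close to $\overline{\mathcal E}(1.25)=1.59$. For the exact Sobolev error, the limiting ratio is only 1.03. Indeed, at $n\sim N_{\overline W}$ with this $D$, the omitted term of (4) is asymptotically about 16 times $\overline W(0^+)$. These are limiting values, and we have not repeated the simulations with $W$.

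## 5. Extensions to random design points

A random design contains pairs of points at distance about $n^{-2}$. Such pairs have no effect on $T(0^+)$, but they make $W(0^+)$ very large. This changes the comparison.

**Theorem 5.** *Suppose that A1 and A2 hold and that the design points are the order statistics of a uniform sample from $[0,1]$. Let $D>1$ and $\sigma=n^{-\gamma}$, with $\gamma>0$ fixed. Then, with probabilities taken over both the design and the errors,*

$$\lim_{n\to\infty}P_T=\begin{cases}0,&\gamma<m+\frac12,\\ 1,&\gamma>m+\frac12,\end{cases}\qquad\quad \lim_{n\to\infty}P_W=\begin{cases}0,&\gamma<m+1,\\ 1,&\gamma>m+1.\end{cases}$$

**Proof.** See the Appendix.

For cubic splines, the exponent of $1/\sigma$ in the sample size is therefore $2/5$ for $T$ and $1/3$ for $W$, whatever the value of $D$.

## 6. Extensions to multivariate splines

The reversal in Theorem 4(a) does not depend on exactly equal spacing or on the dimension. Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with $C^\infty$ boundary, and let $m>d/2$. Define $f_\lambda$, $T$ and $W$ as before, with integrals over $\Omega$ and

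$$|u|_m^2=\int_\Omega|\nabla^mu|^2=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\int_\Omega(\partial^\alpha u)^2 .$$

These are the multivariate splines of Cox (1984). Thin-plate splines, whose penalty extends over $\mathbb R^d$, are not covered here.

A sequence of designs in $\overline\Omega$ is *quasi-uniform* if there are constants $c,C>0$ such that every point of $\Omega$ is within $Cn^{-1/d}$ of a design point and distinct design points are at least $cn^{-1/d}$ apart. Let $\partial_\perp^mf$ denote the $m$th derivative of $f$ along the inward normal to $\partial\Omega$.

**Theorem 6.** *Suppose that A1 holds, $m\ge2$, $m>d/2$ and the designs are quasi-uniform. Let $f\in C^{m+1}(\overline\Omega)$, with $\partial_\perp^mf$ not identically zero on $\partial\Omega$. Let $n\to\infty$ and put $\vartheta=\sigma^2n^{(2m+1)/d}$.*

*(a) For each $D>1$ there are $c_1,c_2>0$ such that $P_T$ and $P_W$ both tend to 1 if $\vartheta\le c_1$, and both tend to 0 if $\vartheta\ge c_2$.*

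*(b) There are $c_3,c_4>0$ and $D_0>1$ such that, for each $D\in(1,D_0)$, we have $P_T\to0$ and $P_W\to1$ whenever*

$$c_3(D-1)\le\vartheta\le c_4(D-1)^{1/2}.$$

**Proof.** See the Appendix.

The ratio of the two ends of the range in (b) tends to infinity as $D\downarrow1$.

## Appendix

The following notation applies in any dimension, with $\Omega=(0,1)$ in Theorems 1–5. The letters $c,C$ denote positive constants, $\|\cdot\|$ is the Euclidean norm, and $(\cdot,\cdot)_m$ is the semi-inner product of $|\cdot|_m$. Let $\mathbf f=(f(x_i))$ and $z=\varepsilon/\sigma$.

For $v\in\mathbb R^n$, let $Sv$ be its interpolant of least seminorm. Define the symmetric matrix $H$, with eigenvalues $\tau_i\ge0$, by $|Sv|_m^2=n^{-1}v^THv$. Then $f_{\rm int}=S\mathbf f$ and $f_\lambda=SAy$, where $A=(I+\lambda H)^{-1}$. Also

$$Ay-\mathbf f=A(\sigma z-\lambda H\mathbf f). \tag{6}$$

Let

$$\Lambda(\lambda)=|f|_m^2-n^{-1}\mathbf f^THA\mathbf f=|f-f_{\rm int}|_m^2+n^{-1}\lambda\,\mathbf f^TH^2A\mathbf f . \tag{7}$$

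This function is increasing and concave. The squared bias $n^{-1}\|A\mathbf f-\mathbf f\|^2$ equals $\lambda^2\Lambda'(\lambda)$ and is increasing. For $\lambda>0$, the quantity $n^{-1}\mathbf f^THA\mathbf f$ is the minimum of $|f-u|_m^2+\lambda^{-1}\|u\|_n^2$, attained at $e_\lambda=f-SA\mathbf f$. Therefore

$$\Lambda(\lambda)=\sup_{u\ne0}\frac{(f,u)_m^2}{|u|_m^2+\lambda^{-1}\|u\|_n^2}=|e_\lambda|_m^2+\lambda^{-1}\|e_\lambda\|_n^2 . \tag{8}$$

For quasi-uniform designs and large $n$, Utreras (1988) proved that

$$\|u\|_0^2\le C_0(\|u\|_n^2+\ell^{2m}|u|_m^2),\qquad \|u\|_n^2\le C_0(\|u\|_0^2+\ell^{2m}|u|_m^2) \tag{9}$$

for all $u\in W^{m,2}(\Omega)$, with $\ell=n^{-1/d}$. Here $C_0$ depends only on $\Omega$, $m$ and the constants of quasi-uniformity.

Under A3, let $h$, $\lambda_n$ and $\beta$ be as in Section 2. For Theorem 6, put $h=n^{-1/d}$, $\lambda_n=h^{2m}$ and $\beta=1$. In both cases, let

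$$K=\lambda_nH,\qquad L_n(\mu)=\Lambda(\lambda_n\mu)/(\beta h),\qquad \rho_n=\beta h\lambda_n/\sigma^2 .$$

**Lemma 1.** *Let A1 hold and the designs be quasi-uniform. Suppose that the eigenvalues of $K$ lie in a fixed interval $[0,k_{\max}]$, that their empirical distribution converges weakly to $\omega$, and that $L_n\to L$ pointwise on $[0,\infty)$, where*

$$\omega([0,t])\le Ct^{d/(2m)},\qquad L(\mu)\asymp1+\mu^{1/(2m)}. \tag{10}$$

*For $X\in\{T,W,\overline W\}$, define $V_X$, $B_X$ and $\rho_X$ by (2), (3) and (5), using this $L$ and letting $k$ have distribution $\omega$. Then:*

*(i) $\rho_X(D)\asymp1$ for fixed $D>1$. As $D\downarrow1$, $\rho_T\asymp(D-1)^{-1}$ and $\rho_W\asymp(D-1)^{-1/2}$. These bounds depend on $\omega$ and $L$ only through $k_{\max}$ and the constants in (10).*

*(ii) The uniform approximations in Theorems 1 and 3 hold.*

*(iii) $P_X\to0$ if $\limsup\rho_n<\rho_X$, and $P_X\to1$ if $\liminf\rho_n>\rho_X$.*

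**Proof.** Let $v=K\mathbf f/(n\beta h\lambda_n)^{1/2}$, and let $\nu_n$ be the spectral measure of $K$ at $v$. By (7),

$$L_n(\mu)=L_n(0)+\int\frac{\mu}{1+\mu t}\,d\nu_n(t). \tag{11}$$

The total mass $\|v\|^2$ is at most $(1+k_{\max})L_n(1)$, and the transform in (11) determines the measure. Hence $\nu_n$ converges weakly to a measure $\nu$ that represents $L$ in the same way. Put $j=0$ for $T$, and $j=1$ for $W$ and $\overline W$. Dropping the subscript $X$,

$$V(\mu)=\int\frac{t^j\,d\omega}{(1+\mu t)^2},\qquad B(\mu)=B(0)+\mu^2\int\frac{t^j\,d\nu}{(1+\mu t)^2},$$

where $B(0)=L(0)$ for $W$ and $B(0)=0$ otherwise. By (10), $\nu(\{0\})=0$ and $\int t^{-1}d\nu=\infty$. So $B$ increases to $\infty$.

(i) Let $M_i=\int t^i d\nu$. We have $M_0,M_1\le C$ and

$$\mu M_0-\mu^2M_1\le L(\mu)-L(0)\le\mu M_0 .$$

Using (10) at suitably large fixed values of $\mu$ gives first $M_0\ge c$ and then $M_1\ge c$. With $\tilde\mu=\min(\mu,1)$, it follows that

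$$c\tilde\mu^2\le B(\mu)-B(0)\le C\mu^2 .$$

The bound on $\omega$ gives $V(0)\asymp1$ and $V(0)-V(\mu)\asymp\tilde\mu$. It also shows that $V(\mu)\to0$ as $\mu\to\infty$, uniformly in $\omega$. With $\delta=D-1$, the quotient in (3) is

$$\frac{D(V(0)-V(\mu))-\delta V(0)}{D(B(\mu)-B(0))+\delta B(0)} .$$

For fixed $D$, the numerator is negative for $\mu$ below a constant and exceeds $V(0)/2$ for $\mu$ above another constant. Hence $\rho_X\asymp1$, and the supremum is attained.

Now let $\delta$ be small. For $T$, the quotient is at most $C(C\tilde\mu-\delta)_+/\tilde\mu^2\le C/\delta$. This order is reached when $\mu$ is a large constant multiple of $\delta$. For $W$, it is at most $C\tilde\mu/(\tilde\mu^2+\delta)\le C\delta^{-1/2}$. This order is reached at $\mu=\delta^{1/2}$.

(ii) Let $\xi=z/\sqrt n$ and $\lambda=\lambda_n\mu$. Let $b_n=L_n(0)$ for $W$ and $b_n=0$ otherwise, and put

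$$F_X(\mu)=\rho_nb_n+\|K^{j/2}A(\xi-\mu\sqrt{\rho_n}\,v)\|^2 .$$

By (4) and (6), $T/\sigma^2=F_T$, and for the other two criteria $F_X$ is the seminorm part of $\lambda_nX/\sigma^2$. For these two, (9) gives

$$0\le\lambda_nX/\sigma^2-F_X\le C\lambda_n(F_T+F_X). \tag{12}$$

Expanding the square,

$$F_X=\xi^TK^jA^2\xi+\rho_nB_n(\mu)-2\mu\sqrt{\rho_n}\,\xi^TK^jA^2v,\qquad B_n(\mu)=b_n+\mu^2v^TK^jA^2v .$$

The two random forms have variances $O(1/n)$ and Lipschitz constants $O(1+\|\xi\|^2)$ in $\mu$. So on any interval $[0,\mu_1]$ they converge uniformly in probability, to $V$ and to 0 respectively. On this interval, $B_n=B(1+o(1))$ uniformly, and $V+\rho_nB\ge c(1+\rho_n\mu^2)$. Since $2\mu\sqrt{\rho_n}\le1+\rho_n\mu^2$, we obtain $F_X=(V+\rho_nB)(1+o_p(1))$. Also $F_T=O_p(1+\rho_n\mu^2)$ uniformly, so the right side of (12) is negligible.

(iii) Let

$$G(\mu,\rho)=D(V(\mu)+\rho B(\mu))-(V(0)+\rho B(0)),$$

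which is nondecreasing in $\rho$. If $\rho_n\le\rho'<\rho_X$, choose $\mu$ with $G(\mu,\rho')<0$. Then (ii) gives $P_X\to0$.

Suppose that $\rho_n\ge\rho'>\rho_X$. The function $G(\cdot,\rho')$ is continuous and positive on $[0,\mu_1]$. On this interval, therefore,

$$G(\mu,\rho_n)\ge c+(\rho_n-\rho')\delta B(0)\ge c'(V(0)+\rho_nB(0)).$$

By (ii), with probability tending to 1, $X(0^+)\le DX(\lambda_n\mu)$ for all $\mu\le\mu_1$. For $\mu\ge\mu_1$, monotonicity of $B_n$ gives

$$F_X(\mu)\ge\tfrac12\rho_nB_n(\mu_1)-k_{\max}^j\|\xi\|^2 .$$

If $\mu_1$ is large enough, this exceeds $2(V(0)+\rho_nB(0))$ with probability tending to 1. Hence $P_X\to1$. ∎

The next proof uses classical Toeplitz methods (Grenander and Szegő, 1958). Let $M$ be the cardinal B-spline of order $m$, supported on $[0,m]$. We use two facts from Schoenberg (1973). First, $r$ is the cosine polynomial with Fourier coefficients $\int M(t)M(t-j)\,dt$. Second, there are $\zeta_1,\dots,\zeta_{m-1}\in(-1,0)$ such that

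$$r(\theta)=\prod_{l=1}^{m-1}\frac{|1-\zeta_le^{i\theta}|^2}{(1-\zeta_l)^2}. \tag{13}$$

In particular, $r$ is positive and decreasing on $[0,\pi]$, with $r(0)=1$. Hence $k$ and $k/s$ are increasing, and $k\asymp\theta^{2m}$.

**Lemma 2.** *Under A1–A3, the hypotheses of Lemma 1 hold with $k_{\max}=k(\pi)$, with $\omega$ the distribution of $k(\theta)$ for uniform $\theta$, and with $L$ given by (1).*

**Proof.** Let $N=n-m$. Let $\Delta$ be the $N\times n$ matrix of $m$th differences, and let $\Gamma$ be the Gram matrix of $M(\cdot-j)$, $0\le j<N$. By the Peano formula, the $m$th difference of a function $u$ at $jh$ is

$$h^m\int M(t-j)u^{(m)}(ht)\,dt .$$

Minimizing $|u|_m^2$ with these differences prescribed gives $K=\Delta^T\Gamma^{-1}\Delta$.

The matrices $\Delta\Delta^T$ and $\Gamma$ are Toeplitz, with symbols $s^m$ and $r$. For $n>2m$, they are the leading $N\times N$ blocks of the circulants of order $n$ with those symbols. The nonzero eigenvalues of $K$ are those of the pencil $(\Delta\Delta^T,\Gamma)$. The circulant pencil has eigenvalues $k(2\pi j/n)$, where $k$ is extended to be even and periodic. Cauchy interlacing gives the assertions about $k_{\max}$ and $\omega$.

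Fix $\mu\ge0$. Let $Q=\Gamma+\mu\Delta\Delta^T$, which has the positive symbol $w=r+\mu s^m$, with $w(0)=1$. Then $KA=\Delta^TQ^{-1}\Delta$. Put $\phi=f^{(m)}$, $g=h^{-m}\Delta\mathbf f$ and $R=Q^{-1}-I$. By (7),

$$\beta L_n(\mu)=\Big(h^{-1}\int_0^1\phi^2-g^Tg\Big)-g^TRg. \tag{14}$$

Since $\phi$ is Lipschitz and $M$ is a probability density, $g_j^2=\int M(t-j)\phi(ht)^2dt+O(h^2)$. On $[0,n-1]$, the function $1-\sum_{j=0}^{N-1}M(t-j)$ is symmetric, is supported within $m$ of the ends, and has integral $m-1$. So the bracket in (14) equals $\beta(m-1)/2+O(h)$.

The matrix $Q$ is banded, with spectrum in $[\min w,\max w]$. A Neumann series shows that the entries of $Q^{-1}$ decay exponentially away from the diagonal, uniformly in $N$. Now

$$g^TRg=\sum_jg_j^2(R\mathbf 1)_j-\tfrac12\sum_{i,j}R_{ij}(g_i-g_j)^2 .$$

The last sum is $O(h)$, because $|g_i-g_j|\le Ch|i-j|$. The vector $\mathbf 1-Q\mathbf 1$ is supported on its first and last $m$ entries. Hence $R\mathbf 1=Q^{-1}(\mathbf 1-Q\mathbf 1)$ decays exponentially from the two ends. It is also symmetric under reversal, and so

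$$g^TRg=\tfrac12\beta\,\mathbf 1^TR\mathbf 1+O(h).$$

By the Fejér–Riesz theorem, $w=|p(e^{i\theta})|^2$ for a real polynomial $p$ with $p(1)=1$ and no zeros in the closed unit disc. Define $a_j$ by

$$\sum_{j\ge0}a_j\zeta^j=\frac1{(1-\zeta)p(\zeta)},\qquad a_j=0\ \text{ for }j<0 .$$

Then $a_j\to1$ exponentially, and $\sum_{j\ge0}(a_j-1)=p'(1)$. The convolution of $a$ with the coefficients of $w$ has generating function $p(1/\zeta)/(1-\zeta)$, so it equals 1 at every $j\ge0$. The sequence $a_j+a_{N-1-j}-1$ therefore has convolution 1 for $0\le j<N$. It is exponentially small in $N$ at the $m$ indices on each side of this range. So it equals $Q^{-1}\mathbf 1$ on the range, up to an exponentially small error. Summing gives $\mathbf 1^TR\mathbf 1\to2p'(1)$, and hence

$$L_n(\mu)\to(m-1)/2-p'(1).$$

Write $\log p(\zeta)=\sum_{j\ge0} b_j\zeta^j$. Since $\sum b_j=0$, we have $\log w=-\sum b_j(2-2\cos j\theta)$. The Fejér kernel identity $\langle(2-2\cos j\theta)/s\rangle=j$ gives $\langle s^{-1}\log w\rangle=-\sum jb_j=-p'(1)$. This proves $L_n\to L$.

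For $\mu=0$, (13) identifies $p$ and gives

$$L(0)=\frac12\sum_{l=1}^{m-1}\frac{1+\zeta_l}{1-\zeta_l}>0 .$$

Together with $k\asymp\theta^{2m}$ and $s\asymp\theta^2$, this yields (10). ∎

**Proof of Theorems 1 and 3.** Apply Lemmas 1 and 2, noting that $\rho_n/\rho_X\sim(N_X/n)^{2m+1}$. ∎

**Proof of Theorem 2.** Fix $\mu$ with $DV_T(\mu)<1-2\eta$. In the notation of Lemma 2, the bias vector is $-\mu h^m\Delta^TQ^{-1}g$.

Extend $f$ to a compactly supported $C^{2m}$ function on $\mathbb R$. This extends $g$ to a bounded sequence on $\mathbb Z$ whose $m$th differences are $O(h^m)$. Its convolution $\tilde g$ with the summable Fourier coefficients of $1/w$ has the same two properties. After restricting $\tilde g$ to $0\le j<N$, the vector $Q\tilde g-g$ is bounded and supported on its first and last $m$ entries. So $\tilde g-Q^{-1}g$ decays exponentially from the ends.

The bias at the points of $[\eta,1-\eta]$ is therefore $O(h^{2m})=o(\sigma)$. Hence

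$$T_\eta(\lambda_n\mu)/\sigma^2\le n^{-1}\|Az\|^2+o_p(1)=V_T(\mu)+o_p(1),$$

whereas $T_\eta(0^+)/\sigma^2\to1-2\eta$ in probability. ∎

**Proof of Theorem 4.** Part (a) follows from Lemma 1(i).

(b) For $\mu\ge1$, the substitution $\theta=\mu^{-1/(2m)}t$ gives

$$V_T\asymp\mu^{-1/(2m)},\qquad B_T\asymp\mu^{1+1/(2m)},\qquad V_W\asymp\mu^{-1-1/(2m)},\qquad B_W\asymp\mu^{1/(2m)}.$$

For large $D$, a positive numerator in (3) requires $\mu\ge cD^{2m}$ for $T$, and $\mu\ge cD^{2m/(2m+1)}$ for $W$. At large constant multiples of these values, the numerator is at least $V_X(0)/2$. Thus $\rho_T\asymp D^{-2m-2}$ and $\rho_W\asymp D^{-1-1/(2m+1)}$, which proves (b).

(c) Let $\bar k=\langle k\rangle=V_W(0)$. Since $k/s$ is increasing, $k\le k_{\max}s/4$, and so $2\bar k\le k_{\max}$. Given $\mu>0$, put $\mu'=2\bar k\mu/k_{\max}\le\mu$. We claim that

$$V_W(\mu')\le\bar kV_T(\mu),\qquad B_{\overline W}(\mu')<\bar kB_T(\mu). \tag{15}$$

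Applying (15) at the maximizer for $\rho_T$ gives $\rho_{\overline W}>\rho_T$, as required.

The function $k_0=\bar ks/2$ has the same mean as $k$. Also $k-k_0$ changes sign once, from negative to positive, at some $\theta_0$. For the convex function $\Psi(t)=(1+\mu t)^{-2}$,

$$\langle\Psi(k)-\Psi(k_0)\rangle\ge\big\langle\big(\Psi'(k_0)-\Psi'(k_0(\theta_0))\big)(k-k_0)\big\rangle\ge0 .$$

Moreover, $\langle(1+\alpha s)^{-2}\rangle=(1+2\alpha)(1+4\alpha)^{-3/2}\ge(1+4\alpha)^{-1}$ for $\alpha\ge0$. Hence $V_T(\mu)\ge(1+2\bar k\mu)^{-1}$.

Next, $1/k$ is a sum of log-convex functions, so $k$ is log-concave. Under the probability measure $k\,d\theta/(\pi\bar k)$, the variable $t=k(\theta)$ has density proportional to $k/k'$. This density is therefore nondecreasing on $(0,k_{\max})$. By Chebyshev's integral inequality,

$$\frac{V_W(\mu')}{\bar k}\le\frac1{k_{\max}}\int_0^{k_{\max}}\frac{dt}{(1+\mu't)^2}=\frac1{1+2\bar k\mu}.$$

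This proves the first inequality of (15). For the second, put $x=\mu'k>0$. Then

$$\log(1+x)-\frac{x}{1+x}<\frac x2\cdot\frac{x}{1+x}\le\bar k\mu\,\frac{\mu k}{1+\mu k}.$$

Dividing by $s$ and averaging completes the proof. ∎

For general designs, we replace Lemma 2 by estimates of order. Boundary estimates of this kind go back to Rice and Rosenblatt (1983) for smoothing, and appear in Johnson (1998) for surface spline interpolation. The eigenvalue bound follows Utreras (1988).

**Lemma 3.** *Suppose that (9) holds for some $\ell>0$, and that $f$ satisfies A2 or the conditions of Theorem 6. There is $\lambda_*>0$ such that, for $2C_0\ell^{2m}\le\lambda\le\lambda_*$,*

$$\#\{i:\tau_i\le1/\lambda\}\le C\lambda^{-d/(2m)},\qquad \Lambda(\lambda)\asymp\lambda^{1/(2m)}.$$

*The constants depend only on $f$, $\Omega$, $m$ and $C_0$.*

**Proof.** Let $u=Sv$, with $v$ in the span of the eigenvectors having $\tau_i\le1/\lambda$. Then $|u|_m^2\le\lambda^{-1}\|u\|_n^2$, so (9) gives $|u|_m^2\le2C_0\lambda^{-1}\|u\|_0^2$. The form $|u|_m^2$ on $L_2(\Omega)$ has $O(x^{d/(2m)})$ eigenvalues not exceeding $x$, for $x\ge1$ (Agmon, 1965). The first assertion follows from the min–max principle.

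Put $t=\lambda^{1/(2m)}$. By (9), replacing $\|u\|_n$ by $\|u\|_0$ changes the supremum in (8) by at most a constant factor. One integration by parts, followed by the trace and interpolation inequalities (Adams, 1975), gives for every $t\le1$

$$\begin{aligned}(f,u)_m^2&\le C\big(\|\nabla^{m-1}u\|^2_{L_2(\partial\Omega)}+|u|_{m-1}^2\big)\le C\big(t|u|_m^2+t^{-1}|u|_{m-1}^2\big)\\&\le Ct\big(|u|_m^2+t^{-2m}\|u\|_0^2\big).\end{aligned} \tag{16}$$

This is the upper bound for $\Lambda$.

For the lower bound, choose $\chi\in C^\infty(\overline\Omega)$ with $\int_{\partial\Omega}\chi\,\partial_\perp^mf=1$. (For $d=1$ the integral is a sum over the endpoints.) Choose a smooth $\psi$ that vanishes on $[1,\infty)$ and has $\psi^{(m-1)}(0)=1$. Let $\varrho(x)$ be the distance from $x$ to $\partial\Omega$, and put $u_t=-t^m\chi\,\psi(\varrho/t)$. For small $t$, on the strip $\varrho\le t$,

$$\nabla^mu_t=-\chi\,\psi^{(m)}(\varrho/t)(\nabla\varrho)^{\otimes m}+O(t).$$

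Integrating along the normals gives

$$(f,u_t)_m=t+O(t^2),\qquad |u_t|_m^2+t^{-2m}\|u_t\|_0^2\le Ct. \tag{17}$$

Taking $u=u_t$ in (8) completes the proof. ∎

**Proof of Theorem 5.** All bounds below hold with probability tending to 1. Fix $\epsilon>0$, small enough in terms of $\gamma$ and $m$.

*Preliminary bounds.* Divide $[0,1]$ into equal intervals of length $\ell\sim n^{-1+\epsilon}$. By Chernoff's bound, each contains between $n\ell/2$ and $2n\ell$ design points. Choosing one point from every odd-numbered interval, or from every even-numbered interval, gives a quasi-uniform design. Averaging (9) over these choices shows that (9) holds for the full design with this $\ell$ and a fixed $C_0$. Thus Lemma 3 applies. Put $\lambda_1=2C_0\ell^{2m}$.

We next show that

$$n^{2m+1-\epsilon}\le|Sz|_m^2\le n^{2m+1+\epsilon}. \tag{18}$$

For any knots, the Gram matrix of the $L_2$-normalized B-splines has its eigenvalues between positive constants depending only on $m$ (de Boor, 1976). By the Peano formula for divided differences, this gives

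$$|Sz|_m^2\asymp\sum_i(x_{i+m}-x_i)\,z[x_i,\dots,x_{i+m}]^2 .$$

Write the spacings as $E_i/\Sigma$, where the $E_i$ are i.i.d. standard exponential variables and $\Sigma\asymp n$ is their sum. The $i$th term is then $\Sigma^{2m-1}U_i$, where $U_i$ is the same expression for points with gaps $E_i,\dots,E_{i+m-1}$.

The product of the distances from any one of these points to the others is at least the product of the gaps. Hence

$$U_1\le\Big(\sum_{l=1}^mE_l\Big)\Big(\sum_{l=1}^{m+1}|z_l|\Big)^2\prod_{l=1}^mE_l^{-2}.$$

So $U_1$ has a finite moment of every order $\alpha\in(0,1/2)$. Subadditivity of $x^\alpha$ gives $\sum U_i=O_p(n^{1/\alpha})$, which proves the upper bound in (18).

If $x\ge1$, $E_1\le x^{-1/2}$ and $E_2,\dots,E_m\in[1,2]$, then the points span a length of at least 1 and the divided difference has conditional variance at least $cx$. Thus $\Pr(U_1>x)\ge cx^{-1/2}$. The $U_i$ formed from disjoint groups of points are independent, so $\max_iU_i\ge n^{2-\epsilon/2}$. This proves the lower bound.

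*The prediction error, $\gamma<m+1/2$.* Take $\lambda=n^\epsilon\lambda_1$. By Lemma 3, all but $O(1/\ell)=o(n)$ eigenvalues satisfy $\lambda\tau_i\ge n^\epsilon$. Hence $\|Az\|^2=o_p(n)$. By (8), the squared bias is at most $\lambda\Lambda(\lambda)\le n^{-2m-1+O(\epsilon)}=o(\sigma^2)$. So $T(\lambda)=o_p(\sigma^2)$, while $T(0^+)/\sigma^2\to1$ in probability.

*The prediction error, $\gamma>m+1/2$.* Let $\lambda_0=n^{-2m(1+\epsilon)}<\lambda_1$. For a large constant $C_1$, concavity and Lemma 3 give

$$\Lambda'(\lambda_0)\ge\frac{\Lambda(C_1\lambda_1)-\Lambda(\lambda_1)}{(C_1-1)\lambda_1}\ge c\ell^{1-2m}.$$

For all $\lambda\ge\lambda_0$, the squared bias is therefore at least $c\lambda_0^2\ell^{1-2m}=n^{-2m-1-O(\epsilon)}$. Since $\|Az\|\le\|z\|$, it follows that $\inf_{\lambda\ge\lambda_0}T(\lambda)/\sigma^2\to\infty$ in probability.

All but $o_p(n)$ design points are at distance at least $q=n^{-1-\epsilon}$ from every other one. If $v$ vanishes at the exceptional points, interpolation by disjoint bumps of radius $q/2$ gives

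$$v^THv\le Cnq^{1-2m}\|v\|^2=Cn^{-\epsilon}\lambda_0^{-1}\|v\|^2 .$$

So the projection $\Pi$ onto the eigenvectors with $\lambda_0\tau_i\le Cn^{-\epsilon}$ has rank $n-o_p(n)$. By (6), uniformly for $\lambda\le\lambda_0$,

$$nT(\lambda)\ge(1-o(1))\,\sigma^2\min_{a\in\mathbb R}\|\Pi z-a\Pi H\mathbf f\|^2 .$$

Given the design, the minimum is a chi-square variable with at least $\operatorname{rank}\Pi-1$ degrees of freedom. Hence $\inf T\ge\sigma^2(1-o_p(1))$, and $P_T\to1$.

*The Sobolev error, $\gamma<m+1$.* Note that $HA^2+\lambda^{-1}A^2=\lambda^{-1}A$. By (8), (9) and Lemma 3,

$$W(\lambda_1)\le C\big(\Lambda(\lambda_1)+\sigma^2\lambda_1^{-1}n^{-1}\|z\|^2\big)\le C(n^{-1+\epsilon}+\sigma^2n^{2m}).$$

By (4) and (18), $W(0^+)\ge\sigma^2n^{2m+1-\epsilon}$, which is of larger order. So $P_W\to0$.

*The Sobolev error, $\gamma>m+1$.* By (4), $\inf W\ge\Lambda(0)$. Since $f_{\rm int}^{(m)}$ vanishes outside $[x_1,x_n]$, A2 gives $\Lambda(0)\ge n^{-1-\epsilon}$. By (4), (9) and (18),

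$$W(0^+)\le(1+C_0\ell^{2m})\big(\Lambda(0)+\sigma^2n^{2m+1+\epsilon}\big)+C_0T(0^+)=\Lambda(0)(1+o_p(1)).$$

So $P_W\to1$. ∎

**Proof of Theorem 6.** Choose a smooth bump $\varphi$ with $\varphi(0)=1$, whose support is so small that the functions $\varphi((x-x_i)/h)$ have disjoint supports. The interpolant $Jv=\sum_iv_i\varphi((x-x_i)/h)$ satisfies

$$|Jv|_m^2+h^{-2m}\|Jv\|_0^2\le Ch^{-2m}n^{-1}\|v\|^2. \tag{19}$$

In particular, the eigenvalues of $K$ are bounded.

We show that $\Lambda(0)\ge ch$. Take $u_t$ from (17) with $t=\epsilon h$, where $0<\epsilon<1$, and let $v$ be its vector of values at the design points. Only $O(nh)$ design points lie within $h$ of $\partial\Omega$, so $n^{-1}\|v\|^2\le C\epsilon^{2m}h^{2m+1}$. By (19), and (16) with $t=h$,

$$|Jv|_m^2\le C\epsilon^{2m}h,\qquad |(f,Jv)_m|\le C\epsilon^mh .$$

The function $u=u_t-Jv$ vanishes at the design points. Because $m\ge2$, we can fix $\epsilon$ so small that $(f,u)_m\ge\epsilon h/2$ for large $n$, while $|u|_m^2\le Ch$. As $(f_{\rm int},u)_m=0$, we obtain $\Lambda(0)\ge(f,u)_m^2/|u|_m^2\ge ch$.

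By Lemma 3 and monotonicity, $L_n(0)$ and $L_n(1)$ are bounded. So every subsequence has a further subsequence along which $L_n(0)$, the measure $\nu_n$ in (11) and the eigenvalue distribution of $K$ all converge. Lemma 3, the bound on $\Lambda(0)$ and monotonicity show that every such limit satisfies (10) with the same constants.

Lemma 1 therefore applies along each of these subsequences, with common bounds on $\rho_T$ and $\rho_W$. Here $\rho_n=1/\vartheta$. The bounds for fixed $D$ give (a). The bounds $\rho_T\ge c(D-1)^{-1}$ and $\rho_W\le C(D-1)^{-1/2}$ give (b). ∎

## References

Adams, R.A., 1975. Sobolev Spaces. Academic Press, New York.

Agmon, S., 1965. Lectures on Elliptic Boundary Value Problems. Van Nostrand, Princeton.

Cox, D.D., 1984. Multivariate smoothing spline functions. SIAM J. Numer. Anal. 21, 789–813.

Cui, H., Loureiro, B., Krzakala, F., Zdeborová, L., 2021. Generalization error rates in kernel regression: the crossover from the noiseless to noisy regime. arXiv:2105.15004.

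de Boor, C., 1976. Splines as linear combinations of B-splines. A survey. In: Approximation Theory II. Academic Press, New York, pp. 1–47.

De Nicolao, G., Ferrari-Trecate, G., Sparacino, G., 2000. Fast spline smoothing via spectral factorization concepts. Automatica 36, 1733–1739.

Grenander, U., Szegő, G., 1958. Toeplitz Forms and Their Applications. University of California Press, Berkeley.

Johnson, M.J., 1998. A bound on the approximation order of surface splines. Constr. Approx. 14, 429–438.

Karhadkar, K., Sietsema, A., Needell, D., Montúfar, G., 2026. Harmful overfitting in Sobolev spaces. arXiv:2602.00825.

Lukas, M.A., 2014. Performance criteria and discrimination of extreme undersmoothing in nonparametric regression. J. Statist. Plann. Inference 153, 56–74.

Lukas, M.A., de Hoog, F.R., Anderssen, R.S., 2012. Performance of robust GCV and modified GCV for spline smoothing. Scand. J. Statist. 39, 97–115.

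Peng, J., Yang, Y., 2026. On damage of interpolation to adversarial robustness in regression. arXiv:2601.16070.

Rice, J., Rosenblatt, M., 1983. Smoothing splines: regression, derivatives and deconvolution. Ann. Statist. 11, 141–156.

Schoenberg, I.J., 1973. Cardinal Spline Interpolation. SIAM, Philadelphia.

Utreras, F.I., 1988. Convergence rates for multivariate smoothing spline functions. J. Approx. Theory 52, 1–27.

Yang, Y., 2025. Sobolev norm inconsistency of kernel interpolation. arXiv:2504.20617.
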